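\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\X{\mathcal X}
\def\M{\mathcal M}
\def\V{\mathcal V}
\def\W{\mathcal W}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\EE{\mathbb E}
\def\eps{\varepsilon}
\def\fee{\varphi}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{\bf The accuracy confidence function of smooth classification
for every marginal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider binary classification on $[0,1]^d$. The regression function
$\eta$ has H\"older smoothness $\beta$ and satisfies the margin
condition with exponent $\alpha$, and the marginal distribution $\mu$
is fixed. Kerkyacharian, Tsybakov, Temlyakov, Picard and Koltchinskii
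described the minimax probability of a large excess risk for the worst
$\mu$, and left the case of an individual $\mu$ open. We solve this
problem for all $d$, all $\beta>0$, all $0<\alpha\le1$ and every
probability measure $\mu$, without logarithmic losses. The answer is
given by two moduli,
$$
\Lambda(\gamma)=\sup_\eta\int\sup_g\,(|g|-|2\eta-1|)_+d\mu,\quad
\omega(\gamma)=\sup_\eta\sup_g\int(|g|-|2\eta-1|)_+d\mu,
$$
where $g$ runs over the functions of the unit H\"older ball with
$\|g\|_{L_2(\mu)}\le\gamma$. Up to constant factors in the accuracy
and in the margin constant, the minimax expected excess risk is
$r_n=\sup_{t\ge1}e^{-t}\Lambda(\sqrt{t/n})$, and above this level the
best accuracy available with confidence $1-e^{-t}$ is
$\omega(\sqrt{t/n})$. One classifier attains these bounds for all $t$
and all margin conditions. The upper bounds hold for every $\alpha$,
whereas the lower bounds can fail for any $\alpha>1$. In contrast with
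the worst case, the exponent of the deviation bound may depend on the
smoothness.
\end{abstract}

{\footnotesize {\bf AMS classification:} 62G08, 62H30, 62C20, 68T10}

{\footnotesize {\bf Key words and phrases:} classification, excess
risk, margin condition, exponential bounds, arbitrary design, modulus
of continuity}

\section{Introduction}

Let $\X=[0,1]^d$ and let $(X,Y)$ be a random couple in
$\X\times\{0,1\}$ with distribution $P$. We write $\mu$ for the
distribution of $X$, and $\|\cdot\|$, $\la\cdot,\cdot\ra$ for the norm
and the inner product of $L_2(\mu)$. Instead of the regression function
$\eta(x)=P(Y=1|X=x)$ it is convenient to use
$$
\theta\triangleq2\eta-1 .
$$
For fixed $\mu$, we identify $P$ with $\theta$. The error
$R(f)=P(Y\ne f(X))$ of a rule $f:\X\to\{0,1\}$ takes its smallest value
$R^*$ at $f^*=I_{\{\theta\ge0\}}$, and
$$
R(f)-R^*=\int_{\{f\ne f^*\}}|\theta|\,d\mu .
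$$
A classifier $\hat f_n$ is a rule built from $n$ independent copies
$(X_i,Y_i)$ of $(X,Y)$. Their joint law is denoted by $\PP$.

Let $\beta=m+\eps$, where $m\ge0$ is an integer and $0<\eps\le1$. For a
function $g$ on $\X$, let $\|g\|_\beta$ be the largest of the sup-norms
of its derivatives of order at most $m$ and of the $\eps$-H\"older
constants of its derivatives of order $m$. We set
$\Sigma_L=\{\theta:\|\theta\|_\beta\le L,\ |\theta|\le1\}$. The
following assumption goes back to \cite{MT,T04}.

\smallskip
{\bf Margin condition.} {\it A function $\theta$ satisfies the Margin
condition with exponent $\alpha>0$ and constant $b$ if}
\begin{equation}\label{margin}
\mu(|\theta|\le u)\le b\,u^\alpha,\qquad\forall\,u>0 .
\end{equation}

This version excludes ties, that is, $\mu(\theta=0)=0$. So does the
integral version on which the upper bounds of \cite{KTTPK} rest. Let
$\M=\M(\mu,\alpha,\beta,L,C_M)$ be the class of distributions with
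marginal $\mu$ such that $\theta\in\Sigma_L$ and \eqref{margin} holds
with $b=C_M$. We assume that $\M$ is not empty. Its minimax accuracy
confidence function ($AC$-function) is
$$
AC_n(\M,\lambda)\triangleq\inf_{\hat f_n}\sup_{P\in\M}
\PP\big(R(\hat f_n)-R^*\ge\lambda\big).
$$

Kerkyacharian {\it et al.} \cite{KTTPK} showed that
$\sup_\mu AC_n(\M,\lambda)$ stays away from zero below a critical level
of order $n^{-(1+\alpha)/(2+\alpha+d/\beta)}$, and that above this
level it behaves as $\exp\{-cn\lambda^{(2+\alpha)/(1+\alpha)}\}$. Their
lower bound uses a marginal tailored to $\lambda$. They point out that
more is known in regression, where the $AC$-function has been described
for each marginal separately \cite{DKPT,Tem}, and that they have no
such description in classification. The aim of this paper is to give
one.

For $\gamma\ge0$, define
$$
G_\gamma\triangleq\{g:\ \|g\|_\beta\le1,\ \|g\|\le\gamma\},\qquad
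e_\gamma(x)\triangleq\sup_{g\in G_\gamma}|g(x)| .
$$
Thus $G_\gamma$ consists of smooth perturbations that are hard to
detect from $\gamma^{-2}$ observations. For a function $\theta$, put
\begin{equation}\label{moduli}
\Lambda_\theta(\gamma)\triangleq\int(e_\gamma-|\theta|)_+\,d\mu,\qquad
\omega_\theta(\gamma)\triangleq\sup_{g\in G_\gamma}\int(|g|-|\theta|)_+\,d\mu,
\end{equation}
$$
r_{n,\theta}\triangleq\sup_{t\ge1}e^{-t}\Lambda_\theta(\sqrt{t/n}).
$$
In $\Lambda_\theta$ every point chooses its own perturbation, while in
$\omega_\theta$ one perturbation serves all points. Let
$\Lambda(\gamma,b)$, $\omega(\gamma,b)$ and $r_n(b)$ be the suprema of
these quantities over all $\theta$ with $\|\theta\|_\beta\le1$ that
satisfy \eqref{margin}, with $\sup\emptyset=0$.

Our main results are as follows. Let $0<\alpha\le1$. There are
constants $c,C>0$ depending only on $d,\beta,L$ such that, with
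$b_-=c\,C_M$ and $b_+=C\,C_M$, for {\it every} probability measure
$\mu$ and all $n\ge1$, $t\ge1$,
\begin{align}
AC_n\big(\M,\ C[\,r_n(b_+)+\omega(\sqrt{t/n},b_+)]\big)&\le e^{-t},\label{main1}\\
AC_n\big(\M,\ c\,\omega(\sqrt{t/n},b_-)\big)&\ge e^{-t}/4,\label{main2}\\
AC_n\big(\M,\ c\,\Lambda(n^{-1/2},b_-)\big)&\ge1/22,\label{main3}
\end{align}
and
\begin{equation}\label{main4}
c\,r_n(b_-)\le\inf_{\hat f_n}\sup_{P\in\M}\big[\EE R(\hat f_n)-R^*\big]\le C\,r_n(b_+).
\end{equation}
So $r_n$ is the minimax rate, and above it the $AC$-function is found
by inverting $\omega$. If $\Lambda(2\gamma,b)$ is at most a constant
times $\Lambda(\gamma,b)$, then $r_n(b)\asymp\Lambda(n^{-1/2},b)$, and
\eqref{main3} identifies $r_n$ as the critical level. The measure $\mu$
may have atoms, live on a fractal or near a rough surface, or have a
density that vanishes or explodes.

The upper bounds follow from a stronger statement
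(Theorem~\ref{th:upper}). A single classifier satisfies them for each
$\theta\in\Sigma_L$ separately, in terms of the moduli \eqref{moduli}
and with no margin assumption. This classifier depends on $\mu$,
$\beta$ and $L$, and we make no claim about its computational cost.

The restriction $\alpha\le1$ concerns only the lower bounds. It is
automatic when $\beta\ge1$ and $\theta$ changes sign in a ball where
$\mu$ has a density bounded from below. For $\alpha>1$ the inequalities
\eqref{main2} and \eqref{main3} are false in general
(Section~\ref{sec:large}). In that range we obtain them only when
\eqref{margin} is not imposed at very small $u$, and we do not
determine the $AC$-function of $\M$ itself.

Let us compare this with earlier work. Audibert and Tsybakov \cite{AT}
found the minimax expected risk over two families of marginals, defined
by density assumptions. Marginals with tail conditions were studied in
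\cite{GKM,CBS}. The closest in spirit is the work of Chaudhuri and
Dasgupta \cite{CD}, who bound the error of the nearest neighbor rule
under an arbitrary distribution through an effective boundary. Their
general lower bound concerns that particular rule, which does not
exploit smoothness of high order. The recent results of \cite{HWX}
concern classes of Bayes rules and the worst case over marginals. The
function $e_\gamma(x)$ is the modulus of continuity of Donoho and Liu
\cite{DL,D94} for estimation at the point $x$. Design-dependent local
rates in univariate regression appear in \cite{Gai,SZ}.

For $\beta\le1$, the function $e_\gamma$ is governed by the masses of
balls, and perturbations can be combined by taking maxima. Both facts
fail for $\beta>1$, since $\mu$ may concentrate near the zero set of a
smooth function. We replace them by a selection procedure that stops
after a bounded number of rounds. The idea of combining Whitney-type
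coverings with an induction in the space of Taylor polynomials comes
from Fefferman's work on Whitney's extension problem \cite{F}. The
exponential bound rests on Proposition~\ref{prop:split}, which
separates the effect of typical noise from that of a large deviation.
To obtain its hypothesis we condition on the event of failure, as in
Marton's approach to concentration \cite{Mar}.

\section{A property related to the Margin condition}

The functions $\theta+F$ and $\theta-F$ have opposite signs where
$|F|>|\theta|$, and there the smaller of their absolute values is
$|F|-|\theta|$. This explains \eqref{moduli}. These two functions need
not inherit the Margin condition from $\theta$. For $\alpha\le1$ this
can be repaired.

\begin{proposition}\label{prop:repair}
Let $\alpha\le1$, let $|\theta|\le1$ satisfy \eqref{margin}, and let $F$
be a bounded Borel function with
$\lambda\triangleq\int(|F|-|\theta|)_+d\mu>0$. Then there are
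$s\in\{1/4,4\}$ and a number $\zeta$ with $|\zeta|\le3+\|F\|_\infty$
such that both functions $\theta+\zeta\pm sF$ satisfy the Margin
condition with constant $2\cdot10^4b$, and
$$
\int(s|F|-|\theta+\zeta|)_+\,d\mu\ge\lambda/24576 .
$$
\end{proposition}

\begin{proof}
Define $h$ by $\lambda=2bh^{1+\alpha}$. Since $b\ge1$, we have
$h\le1+\|F\|_\infty$. Let
$A_v=\{v<|\theta|\le2v,\ |\theta|\le8|F|\}$. We distinguish two cases.

(a) If $v\mu(A_v)\le\lambda$ for all $v>0$, put $s=4$ and $T=h$.

(b) Otherwise fix $v$ with $v\mu(A_v)>\lambda$, and put $s=1/4$ and
$T=3v$. Here $v<1$, and $v>h$ because $\mu(A_v)\le2bv^\alpha$.

For every $u>0$,
\begin{equation}\label{incl}
\{|\theta\pm sF|\le u\}\subset\{|\theta|\le2u\}\cup\{2u<|\theta|\le2s|F|\}.
\end{equation}
The last set has measure at most $\lambda/u$. Indeed, in case (a) it is
the union of the sets $A_{2^ju}$, $j\ge1$, and in case (b) we have
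$|F|-|\theta|>2u$ on it. Hence
\begin{equation}\label{coarse}
\mu(|\theta\pm sF|\le u)\le4bu^\alpha,\qquad u\ge h .
\end{equation}

Let $\zeta$ be uniform on $[-T,T]$. For $u\ge T$, \eqref{coarse} gives
$\mu(|\theta+\zeta\pm sF|\le u)\le8bu^\alpha$. To treat $u<T$, let
$\pi_\pm$ be the law of $-(\theta\pm sF)$ under $\mu$, restricted to
$[-2T,2T]$. Its mass is at most $8bT^\alpha$. By the Hardy--Littlewood
maximal inequality, the set of $\zeta$ such that
$\pi_\pm([\zeta-u,\zeta+u])>2yu$ for some $u$ has length at most
$24bT^\alpha/y$. Take $y=10^4bT^{\alpha-1}$. Outside an event of
probability at most $24\cdot10^{-4}<1/384$, we get, for both signs and
all $u<T$,
$$
\mu(|\theta+\zeta\pm sF|\le u)\le2\cdot10^4bT^{\alpha-1}u\le2\cdot10^4bu^\alpha .
$$

It remains to check that the integral bound holds with probability at
least $1/384$. In case (a), the set $\{|\theta|<|F|\le h\}$ contributes
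at most $bh^{1+\alpha}=\lambda/2$ to $\lambda$. On
$\{|F|>\max(|\theta|,h)\}$ we have $4|F|-|\theta+\zeta|\ge2|F|$. So the
integral is at least $\lambda$ for every $\zeta$.

In case (b), $s|F|\ge v/32$ on $A_v$, and each $x\in A_v$ satisfies
$|\theta(x)+\zeta|\le v/64$ with probability $1/192$. Therefore, with
probability at least $1/384$, such points have measure at least
$\mu(A_v)/384$. The integral is then at least
$v\mu(A_v)/(64\cdot384)$.
\end{proof}

\section{Properties related to the H\"older condition}

In this section, constants depend only on $d$ and $\beta$ unless other
parameters are named. They never depend on $\mu$. We write
$B(x,\delta)=\{y\in\X:|y-x|<\delta\}$. Let $\mathcal P$ be the space of
polynomials of degree at most $m$, let $D=\dim\mathcal P$, and let
$J_xg\in\mathcal P$ be the Taylor polynomial of $g$ at $x$. For
$0<\delta\le1$, put
$$
|g|_{x,\delta}^2\triangleq\frac1D\sum_{|s|\le m}\delta^{2(|s|-\beta)}|\partial^sg(x)|^2 .
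$$
This is a Euclidean norm of $J_xg$. Clearly
$|g|_{x,1}\le\|g\|_\beta$, and $\|p\|_\beta\le C|p|_{x,1}$ for
$p\in\mathcal P$. Fix a smooth function $0\le\chi\le1$, compactly
supported in the open unit ball and equal to $1$ near the origin, and
set $\chi_{x,\delta}=\chi((\cdot-x)/\delta)$. The definition, Taylor's
formula and Leibniz' rule give, respectively,
\begin{align}
(\delta'/\delta)^{\eps}|g|_{x,\delta'}&\le|g|_{x,\delta}\le(\delta'/\delta)^\beta|g|_{x,\delta'},
&&\delta\le\delta',\label{J1}\\
|g|_{y,\delta}&\le C|g|_{x,\delta}+C(|x-y|/\delta)^\eps\|g\|_\beta,
&&|x-y|\le\delta,\label{J2}\\
\|\chi_{x,\delta}\,g\|_\beta&\le C(\|g\|_\beta+|g|_{x,\delta}).\label{J3}
\end{align}
We also use that a finite sum of functions $\fee_i$ with disjoint
supports has $\|\cdot\|_\beta$-norm at most $2\max_i\|\fee_i\|_\beta$.

\subsection{Local tests}

A {\it test of level $\gamma$} is a Borel function $\psi$ with
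$|\psi|\le1$ and $\|\psi\|\le\gamma$, together with a ball $B_\psi$
outside which it vanishes. The next lemma shows that a bounded number
of tests suffices at each point, for all scales at once.

\begin{lemma}\label{lem:tests}
For every $\gamma>0$ there is a Borel map $x\mapsto\Psi_\gamma(x)$ with
finitely many values, where $\Psi_\gamma(x)$ is a set of at most $D^2$
tests of level $\gamma$ (empty if $\gamma\ge1$), with the following
property. Suppose that $\|h\|_\beta\le1$, $|h|_{x,\delta}\le1$, and
$$
|\la h,\psi\ra|\le\gamma^2\quad\text{for all }\psi\in\Psi_\gamma(x)
\text{ with }B_\psi\subset B(x,2\delta).
$$
Then there is $\fee\in CG_\gamma$, supported in $B(x,\delta)$, with
$J_x\fee=J_xh$.
\end{lemma}

\begin{proof}
By \eqref{J3}, the condition on the support can be ignored. If
$\gamma\ge1$, take $\fee=h$. Let $\gamma<1$. We first construct tests
for one fixed $x$, and write $|\cdot|_\delta=|\cdot|_{x,\delta}$.

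{\it Step 1: choice of the radii.} Define a norm on $\mathcal P$ by
$$
N_\delta(p)=\inf\big\{\max(\|h\|_\beta,\ \|hI_{B(x,\delta)}\|/\gamma):\ J_xh=p\big\}.
$$
Define $N_*$ in the same way, with $\X$ in place of $B(x,\delta)$. Our
goal is to bound $N_*(J_xh)$. By John's theorem there is a Euclidean
norm $N$ with $N_*\le N\le\sqrt D\,N_*$. By \eqref{J3},
\begin{equation}\label{NN}
N_\delta\le N\le C_0(N_\delta+|\cdot|_\delta),\qquad0<\delta\le1 .
\end{equation}
Let $k(\delta)$ be the number of eigenvalues of the form
$|\cdot|_\delta^2$, relative to $N^2$, that exceed $(2C_0)^{-2}$. This
function is nonincreasing and lower semicontinuous, and it equals $D$
for small $\delta$. For each of its values $k<D$, let $\delta_k>0$ be
the smallest $\delta$ with $k(\delta)=k$.

If $k(\delta)=D$, then $N\le2C_0|\cdot|_\delta$ and no test is needed.
If $k(\delta)=k<D$, we claim that
\begin{equation}\label{flag}
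N(p)\le C\big(N_{\delta_k}(p)+|p|_\delta\big),\qquad p\in\mathcal P .
\end{equation}
When $(\delta_k/\delta)^\eps>1/(4C_0)$, this follows from \eqref{NN} at
$\delta_k$ and \eqref{J1}. Otherwise, let $E$ be spanned by the $k$
eigenvectors with large eigenvalues at scale $\delta$, and $E'$ by the
$D-k$ eigenvectors with small eigenvalues at scale $\delta_k$. Since
$|\cdot|_\delta\le|\cdot|_{\delta_k}$, we have $E\cap E'=\{0\}$. Write
$p=q+q'$ with $q\in E$, $q'\in E'$. By \eqref{J1},
$$
N(q)\le2C_0\big(|p|_\delta+|q'|_\delta\big)\le2C_0|p|_\delta+N(q')/(4C_0).
$$
By \eqref{NN} at $\delta_k$,
$$
N(q')\le2C_0N_{\delta_k}(q')\le2C_0\big(N_{\delta_k}(p)+N(q)\big).
$$
These two inequalities give \eqref{flag}.

{\it Step 2: choice of the tests.} Fix $k$ and let $B=B(x,\delta_k)$.
By Auerbach's lemma there are linear forms $\ell_1,\dots,\ell_D$ on
$\mathcal P$ with $|\ell_j|\le N_{\delta_k}\le\sum_j|\ell_j|$. The tests
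of level $\gamma$ with ball $B$ form a weakly compact convex subset of
$L_2(\mu)$. If $\|hI_B\|/\gamma>\|h\|_\beta$, then
$\gamma hI_B/\|hI_B\|$ is one of them. Hence, for every $h$,
$$
\ell_j(J_xh)\le\|h\|_\beta+\max_\psi\la h,\psi\ra/\gamma^2 .
$$
By the minimax theorem \cite{Fan}, one test $\psi_j$ works for all $h$.
Applying this to $\pm h$, we get
$$
N_{\delta_k}(J_xh)\le D\|h\|_\beta+\gamma^{-2}\sum_j|\la h,\psi_j\ra| .
$$
We collect these tests over $k$. In view of \eqref{flag}, they have the
required property at $x$, and only those with
$B_\psi\subset B(x,\delta)$ are used.

{\it Step 3: discretization.} Let $\rho=\gamma^{1/\eps}$. Take a Borel
map $x\mapsto\bar x\in\X$ with finitely many values and
$|x-\bar x|\le\rho$, and let $\Psi_\gamma(x)$ consist of the tests
constructed at $\bar x$. If $\delta\le\rho$, then $|h|_{x,1}\le\gamma$
by \eqref{J1}, and we take $\fee=J_xh$. If $\delta>\rho$, then
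$B(\bar x,\delta)\subset B(x,2\delta)$ and $|h|_{\bar x,\delta}\le C$.
So there is $\bar\fee\in CG_\gamma$ with
$J_{\bar x}\bar\fee=J_{\bar x}h$. By \eqref{J2},
$|h-\bar\fee|_{x,1}\le C\gamma$, and we take
$\fee=\bar\fee+J_x(h-\bar\fee)$.
\end{proof}

\subsection{A selection procedure}

Fix a nonempty set $G$ of functions with $\|g\|_\beta\le1$. By a {\it
polytope} we mean the convex hull $\V$ of a finite symmetric set of
H\"older functions. Its {\it scale} at $x$ is
$$
\delta_\V(x)\triangleq\inf\Big\{\delta\in(0,1]:\ \sup_{g\in G}\min_{f\in\V}|g-f|_{x,\delta}\le1\Big\}.
$$
By \eqref{J1}, the supremum is continuous and nonincreasing in
$\delta$. It is at most $1$ for $\delta=1$, and hence for all positive
$\delta\ge\delta_\V(x)$. The {\it rank} of $\V$ at $x$ is the largest
dimension of a subspace $E\subset\mathcal P$ such that, for some
positive $\delta\in[\delta_\V(x),1]$,
$$
\{p\in E:\ |p|_{x,\delta}\le1\}\subset J_x\V .
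$$
The rank lies between $0$ and $D$, and it does not decrease when $\V$
is enlarged.

\begin{lemma}\label{lem:round}
For every $H\ge1$ there is $c_H\in(0,1)$, and for every $H'\ge1$ there
is an integer $N=N(H,H')$, with the following property. Let $\V$ be a
polytope whose elements satisfy $\|f\|_\beta\le H$. Put
$\delta(\cdot)=\delta_{3\V}(\cdot)$ and $B_x=B(x,c_H\delta(x))$, and let
$U\subset\X$ satisfy $\inf_U\delta>0$. Suppose that for each $x\in U$
and each $h\in G-3\V$ with $|h|_{x,\delta(x)}\le1$ we are given a
function $\fee_{x,h}$, called a piece, such that
$$
\|\fee_{x,h}\|_\beta\le H',\qquad{\rm supp}\,\fee_{x,h}\subset B_x,\qquad J_x\fee_{x,h}=J_xh .
$$
Then there are $F_1,\dots,F_N$, each a finite (possibly empty) sum of
pieces with pairwise disjoint balls $B_x$, such that the polytope
$$
\V'=16\W,\qquad\W=3\V+{\rm conv}\{\pm F_1,\dots,\pm F_N\},
$$
has larger rank than $\V$ at every point of $U$.
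\end{lemma}

\begin{proof}
{\it Step 1: covering.} By \eqref{J2} and \eqref{J1},
$$
\delta(y)\le C_1\max(\delta(x),|x-y|),\qquad x,y\in\X,
$$
where $C_1\ge1$ depends on $H$. Put $c_H=1/(4C_1)$. If $B_x$ meets
$B_y$, then $|x-y|\le\max(\delta(x),\delta(y))/(2C_1)$, and so
$\delta(x)$ and $\delta(y)$ differ by a factor of at most $C_1$.

Let $0<a<c_H$, and let $S$ be a maximal subset of $U$ whose distinct
points satisfy $|x-x'|>a\min(\delta(x),\delta(x'))$. The set $S$ is
finite. By comparing volumes, each $B_x$, $x\in S$, meets at most
$C(a,H)$ of the others.

For $x\in S$ and $g\in G$, choose $f_{x,g}\in3\V$ with
$|g-f_{x,g}|_{x,\delta(x)}\le1$. Among the functions $h=g-f_{x,g}$,
keep an $a$-net for $|\cdot|_{x,\delta(x)}$ with at most $(3/a)^D$
elements. A greedy coloring splits the corresponding pieces into
$N\le C'(a,H)$ groups, each with pairwise disjoint balls. Let $F_l$ be
the sum of the $l$th group.

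Let $y\in U$ and $g\in G$. Take $x\in S$ with $|x-y|\le a\delta(x)$,
and an element $h$ of the net at $x$ within distance $a$ of
$g-f_{x,g}$. By \eqref{J1} and \eqref{J2},
$$
|g-f_{x,g}-\fee_{x,h}|_{y,\delta(y)}\le CC_1^\beta\big(a+a^\eps(1+3H+H')\big).
$$
We choose $a=a(H,H')$ so that this is at most $1/2$. Since $y\in B_x$,
the piece $\fee_{x,h}$ coincides near $y$ with one of the $F_l$. Thus
\begin{equation}\label{half}
\min_{f\in\W}|g-f|_{y,\delta(y)}\le1/2,\qquad y\in U,\ g\in G .
\end{equation}

{\it Step 2: the rank increases.} Fix $y\in U$, omit it from the
notation, and let $\delta=\delta(y)$. Let $E$ and $\delta'$ realize the
rank of $\V$ at $y$. Then $\delta\le\delta'$, so that
$|\cdot|_{\delta'}\le|\cdot|_\delta$. For $g\in G$, write
$Jg=v_g+p_g$ with $v_g\in J\V$ and $|p_g|_{\delta'}\le1$.

Suppose that every $p_g$ is within $3/4$ of some $q\in E$ in the norm
$|\cdot|_\delta$. Then $|q|_{\delta'}\le2$, so $v_g+q\in3J\V$. Hence
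$\sup_g\min_{f\in3\V}|g-f|_\delta\le3/4$, which contradicts the
definition of $\delta>0$ as an infimum. So for some $g$ the
$|\cdot|_\delta$-distance from $p_g$ to $E$ exceeds $3/4$.

For this $g$, \eqref{half} gives $p\in2J\W$ with
$|p-p_g|_\delta\le1/2$. Write $p=q+\tau w$, where $q\in E$, $\tau\ge0$,
and $w$ is a unit vector orthogonal to $E$ for $|\cdot|_\delta$. Then
$\tau\ge1/4$ and $|q|_{\delta'}\le3/2+\tau\le7\tau$. Therefore
$$
w=p/\tau-q/\tau\in8J\W+7J\V\subset15J\W .
$$
It follows that the $|\cdot|_\delta$-unit ball of $E\oplus\mathbb Rw$
lies in $16J\W$. Finally, $\delta\ge\delta_{\V'}(y)$ by \eqref{half}.
\end{proof}

We shall apply the lemma in $D+1$ successive rounds, starting from
$\V=\{0\}$ and choosing a new set $U$ in each round. Since the rank
cannot exceed $D$,
\begin{equation}\label{miss}
\text{every $x\in\X$ lies outside $U$ in at least one round.}
\end{equation}
In our applications $H'$ is bounded by a constant in each round. By
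induction, so are $H$ and $N$, and the elements of $\V$ are linear
combinations, with bounded coefficients, of the boundedly many sums $F$
from the earlier rounds. In particular, if $\delta(x)^\beta\le\gamma$
in some round, where $0<\gamma\le1$, then the definition of the scale
gives
\begin{equation}\label{small}
\sup_{g\in G}|g(x)|\le C\max_F|F(x)|+\sqrt D\,\gamma .
\end{equation}

\subsection{Two consequences}

The first consequence will be used for the lower bounds.

\begin{proposition}\label{prop:pieces}
For every $\gamma>0$ there are $F_1,\dots,F_N$, $N\le C$, each a finite
sum of elements of $G_\gamma$ with pairwise disjoint supports, such
that $e_\gamma\le C\max_l|F_l|$ on $\X$.
\end{proposition}

\begin{proof}
If $\gamma\ge1$, take $F_1=1$. Otherwise run the procedure with
$G=G_\gamma$ and $U=\{x:\delta(x)^\beta>\gamma\}$. We show by induction
that all pieces can be taken in $CG_\gamma$. Let $x\in U$ and
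$h\in G-3\V$ with $|h|_{x,\delta(x)}\le1$. In each earlier sum $F$, at
most one piece has $x$ in its support. So $J_xh=J_x\tilde h$ for some
$\tilde h\in CG_\gamma$, and by \eqref{J3} we may take
$\fee_{x,h}=\chi_{x,c_H\delta(x)}\tilde h$. By \eqref{miss},
inequality \eqref{small} holds at every $x$. It remains to divide the
sums $F$ by a constant and to add the constant function $\gamma$ to the
list.
\end{proof}

The second consequence will be applied to the difference of two
regression functions that fit the data. Let
$\Gamma=\{\gamma_k=2^k/\sqrt n:\ k\ge0\}$. In the statement below,
$a(x)$ represents the typical noise near $x$, and the measure $\nu$
represents the cost of a large deviation.

\begin{proposition}\label{prop:split}
Let $\|g\|_\beta\le1$, let $\nu$ be a finite measure on $\X$, and let
$a:\X\to\Gamma$. Suppose that for all $x\in\X$, all $\gamma\in\Gamma$
with $\gamma\ge a(x)$, and all $\psi\in\Psi_\gamma(x)$,
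$$
\nu(B_\psi)>\gamma^2\quad\text{or}\quad|\la g,\psi\ra|\le8\gamma^2 .
$$
Then there are $F_1,\dots,F_{N_0}\in G_{\sqrt{\nu(\X)}}$ such that
$$
|g(x)|\le C_2\max\big(|F_1(x)|,\dots,|F_{N_0}(x)|,\ e_{a(x)}(x)\big),\qquad x\in\X,
$$
where $N_0\ge1$ and $C_2\ge1$ depend only on $d$ and $\beta$.
\end{proposition}

\begin{proof}
Run the procedure with $G=\{g\}$. We show by induction that all sums
satisfy $\|F\|^2\le C\nu(\X)$. In a given round, let
$d\bar\nu=d\nu+\sum F^2d\mu$, where the sum is over the earlier rounds,
and let
$$
U=\{x:\ \delta(x)^\beta>n^{-1/2},\ \ \bar\nu(B_x)>a(x)^2\}.
$$

Consider any $x$ with $\delta(x)>0$, and any $h=g-f$ with $f\in3\V$ and
$|h|_{x,\delta(x)}\le1$. Let $\gamma$ be the least element of $\Gamma$
such that $\gamma\ge a(x)$ and $\gamma^2\ge\bar\nu(B_x)$. If
$\psi\in\Psi_\gamma(x)$ and $B_\psi\subset B_x$, then
$\nu(B_\psi)\le\gamma^2$, and so
$$
|\la h,\psi\ra|\le8\gamma^2+\gamma\|fI_{B_x}\|\le C\gamma^2 .
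$$
Apply Lemma~\ref{lem:tests} to $h/C$, for a large enough constant $C$,
with radius $c_H\delta(x)/2$. We obtain $\fee_{x,h}\in CG_\gamma$,
supported in $B_x$, with $J_x\fee_{x,h}=J_xh$.

If $x\in U$, then $\gamma^2\le4\bar\nu(B_x)$, and hence
$\|\fee_{x,h}\|^2\le C\bar\nu(B_x)$. We use these functions as pieces.
The balls within a sum are disjoint, so the new sums satisfy
$\|F\|^2\le C\bar\nu(\X)\le C\nu(\X)$. This completes the induction.

Now fix $x$ and take a round in which $x\notin U$. If
$\delta(x)^\beta\le n^{-1/2}$, we use \eqref{small} and the bound
$n^{-1/2}\le e_{a(x)}(x)$, which is given by a constant function.
Otherwise $\gamma=a(x)$ above, so that
$|g(x)-f(x)|=|\fee_{x,h}(x)|\le Ce_{a(x)}(x)$. In both cases
$|g(x)|\le C\max_F|F(x)|+Ce_{a(x)}(x)$. It remains to divide the sums
$F$ by a constant.
\end{proof}

\section{Upper bound for an arbitrary marginal distribution}

In this section we prove a bound for each regression function
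separately. It involves no margin assumption.

\begin{theorem}\label{th:upper}
There are constants $C$ and $A\ge\max(L,1)$, depending only on
$d,\beta,L$, with the following property. For every probability measure
$\mu$ on $\X$ and every $n\ge1$ there is a classifier $\hat f_n$ such
that, for all $\theta\in\Sigma_L$ and all $t\ge1$,
$$
\PP\Big(R(\hat f_n)-R^*\ge C\big[r_{n,\theta/A}+\omega_{\theta/A}(\sqrt{t/n})\big]\Big)\le e^{-t}.
$$
Moreover, $\EE R(\hat f_n)-R^*\le C\,r_{n,\theta/A}$.
\end{theorem}

If $\theta\in\M$, then $\|\theta/A\|_\beta\le1$ and $\theta/A$
satisfies \eqref{margin} with $b=A^\alpha C_M$. This gives the
following statement about $AC$-functions.

\begin{corollary}\label{cor:upper}
For every $\alpha>0$ and every $\mu$, inequality \eqref{main1} and the
upper bound in \eqref{main4} hold with $b_+=A^\alpha C_M$. They are
attained by a classifier that does not depend on $\alpha$, $C_M$ or $t$.
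\end{corollary}

\noindent{\sc Proof of Theorem \ref{th:upper}.}
We may assume that $L\ge1$. For $K\ge1$ we have
$G_{K\gamma}\subset KG_\gamma$. Therefore
$\Lambda_\theta(K\gamma)\le K\Lambda_{\theta/K}(\gamma)$, and
\begin{equation}\label{scal}
\omega_\theta(K\gamma)\le K\omega_{\theta/K}(\gamma),\qquad
\Lambda_\theta(\sqrt{t/n})\le Ke^{1+t/K^2}r_{n,\theta/K}\quad(t>0).
\end{equation}
Note also that the moduli of $\theta/K$ increase with $K$.

{\it Step 1: the classifier.} Let $\nu$ be a finite measure on $\X$ and
let $a:\X\to\Gamma$ be a Borel function. We call $(\nu,a)$ a {\it
certificate} for $\theta\in\Sigma_L$ if, for all $x\in\X$, all
$\gamma\in\Gamma$ with $\gamma\ge a(x)$, and all
$\psi\in\Psi_\gamma(x)$,
\begin{equation}\label{cert}
\nu(B_\psi)>\gamma^2\quad\text{or}\quad
\Big|\frac1n\sum_{i=1}^n(2Y_i-1)\psi(X_i)-\la\theta,\psi\ra\Big|<8\gamma^2 .
\end{equation}
Certificates exist, since there are no tests of level $\gamma\ge1$. Put
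$A_0=6LC_2$ and
$$
T(\theta)=\inf\Big\{\int\big(A_0e_{a(x)}(x)-|\theta(x)|\big)_+\mu(dx)
+A_0\,\omega_{\theta/A_0}\big(\sqrt{\nu(\X)}\big)\Big\},
$$
where the infimum is over all certificates for $\theta$.

Only finitely many tests occur in \eqref{cert}. For fixed $\theta$, the
value $T(\theta)$ depends on the sample only through the list of tests
satisfying the second inequality in \eqref{cert}, so it is measurable.
That inequality is strict, so $T$ is upper semicontinuous in $\theta$
for the sup-norm. Fix a sequence that is dense in $\Sigma_L$ for the
sup-norm. The infimum of $T$ over this sequence equals
$\inf_{\Sigma_L}T$. Let $\hat\theta$ be its first element with
$T(\hat\theta)\le\inf_{\Sigma_L}T+e^{-n}$, and set
$\hat f_n=I_{\{\hat\theta\ge0\}}$.

{\it Step 2: a deterministic bound.} Let $(\nu,a)$ and
$(\hat\nu,\hat a)$ be certificates for the true $\theta$ and for
$\hat\theta$. Proposition~\ref{prop:split} applies to
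$g=(\theta-\hat\theta)/(2L)$, with $\nu+\hat\nu$ and $\max(a,\hat a)$.
Put $\bar\gamma^2=\max(\nu(\X),\hat\nu(\X))$. After dividing by
$\sqrt2$, we obtain $F_1,\dots,F_{N_0}\in G_{\bar\gamma}$ such that
$$
2|\theta-\hat\theta|\le A_0w,\qquad
w(x)\triangleq\max\big(\max_l|F_l(x)|,\ e_{a(x)}(x),\ e_{\hat a(x)}(x)\big).
$$
On $\{\hat f_n\ne f^*\}$ we have
$|\theta-\hat\theta|=|\theta|+|\hat\theta|$, and so
$|\theta|\le A_0w-|\theta|-|\hat\theta|$. Consequently,
\begin{align*}
R(\hat f_n)-R^*\le{}&\sum_l\int(A_0|F_l|-|\theta|-|\hat\theta|)_+d\mu\\
&+\int(A_0e_a-|\theta|)_+d\mu+\int(A_0e_{\hat a}-|\hat\theta|)_+d\mu .
\end{align*}
Each term of the sum is at most both
$A_0\omega_{\theta/A_0}(\bar\gamma)$ and
$A_0\omega_{\hat\theta/A_0}(\bar\gamma)$. We use the first bound if
$\bar\gamma^2=\nu(\X)$, and the second otherwise. Taking the infimum
over the certificates, we get
\begin{equation}\label{det}
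R(\hat f_n)-R^*\le N_0\big(T(\theta)+T(\hat\theta)\big)\le N_0\big(2T(\theta)+e^{-n}\big).
\end{equation}

{\it Step 3: deviations of $T(\theta)$.} Put $p_0=1$,
$p_k=2D^2\exp(-4^{k-1})$ for $k\ge1$, and
$$
V=A_0\sum_{k\ge0}p_k\Lambda_{\theta/A_0}(\gamma_k).
$$
We claim that the event
$$
\Omega=\big\{T(\theta)>3V+A_0\,\omega_{\theta/A_0}(\sqrt{3t/n})\big\}
$$
has probability at most $e^{-t}$. Suppose not, and let
$\QQ=\PP(\cdot\,|\,\Omega)$. Let $q_i$ be the density, with respect to
$P$, of the $\QQ$-conditional law of $(X_i,Y_i)$ given the previous
observations. Define a random measure on $\X$ by
$$
\nu(B)=\frac1n\sum_{i=1}^n\int_{B\times\{0,1\}}(\sqrt{q_i}-1)^2dP .
$$
We have $\int(\sqrt{q_i}-1)^2dP\le\int q_i\log q_i\,dP$. So the chain
rule for the Kullback--Leibler divergence gives
\begin{equation}\label{numass}
\EE_\QQ\,\nu(\X)\le n^{-1}\log(1/\PP(\Omega))\le t/n .
\end{equation}

Let $\psi$ be a test of level $\gamma$, and put $K=n\gamma^2$ and
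$\xi(x,y)=\pm(2y-1)\psi(x)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the
variable
$$
Z=\exp\Big\{\sum_i\xi(X_i,Y_i)-\sum_i\int(\xi+\xi^2)q_i\,dP\Big\}
$$
satisfies $\EE_\QQ Z\le1$. We have
$q-1=2(\sqrt q-1)+(\sqrt q-1)^2$ and $q\le2+2(\sqrt q-1)^2$. Hence, on
the event $\{\nu(B_\psi)\le\gamma^2\}$, the Cauchy--Schwarz inequality
gives
$$
\sum_i\int\xi q_i\,dP\le n\int\xi\,dP+3K,\qquad\sum_i\int\xi^2q_i\,dP\le4K .
$$
Here $\int\xi\,dP=\pm\la\theta,\psi\ra$. If \eqref{cert} fails for
$\psi$, it follows that $Z\ge e^K$ for one of the two signs. So
\eqref{cert} fails for $\psi$ with $\QQ$-probability at most $2e^{-K}$.

Let $a(x)$ be the least element of $\Gamma$ such that \eqref{cert}
holds for all $\gamma\ge a(x)$ and all $\psi\in\Psi_\gamma(x)$. Then
$(\nu,a)$ is a certificate for $\theta$. If $a(x)=\gamma_k$ with
$k\ge1$, then \eqref{cert} fails for a test in
$\Psi_{\gamma_{k-1}}(x)$. Thus $\QQ(a(x)=\gamma_k)\le p_k$, and
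$$
\EE_\QQ\int(A_0e_a-|\theta|)_+d\mu\le V .
$$
Together with \eqref{numass} and Markov's inequality, this shows that
the complement of $\Omega$ has $\QQ$-probability at least $1/3$. This
contradicts $\QQ(\Omega)=1$ and proves the claim.

{\it Step 4: conclusion.} By \eqref{scal} with $K=4$, we have
$$
V\le Cr_{n,\theta/(4A_0)},\qquad
\omega_{\theta/A_0}(\sqrt{3t/n})\le4\omega_{\theta/(4A_0)}(\sqrt{t/n}).
$$
Also $e^{-n}\le2r_{n,\theta/2}$, because
$\Lambda_{\theta/2}(1)\ge1/2$. With \eqref{det}, this proves the
deviation bound for every $A\ge4A_0$. Summing it over integer $t$ and
using $\omega\le\Lambda$, we get
$$
\EE R(\hat f_n)-R^*\le Cr_{n,\theta/(4A_0)}+C\sum_{t\ge1}e^{-t}\Lambda_{\theta/(4A_0)}(\sqrt{t/n}).
$$
By \eqref{scal} with $K=2$, this is at most $Cr_{n,\theta/(8A_0)}$. We
take $A=8A_0$. \qed

\section{Minimax lower bounds}

\subsection{A general inequality}

We use the following form of Assouad's lemma, cf.\ \cite{T09}.

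\begin{lemma}\label{lem:assouad}
Let $\fee_1,\dots,\fee_M$ have disjoint supports and satisfy
$6n\|\fee_i\|^2\le t$. Suppose that the functions
$\theta_\sigma=\theta_0+\sum_i\sigma_i\fee_i$, $\sigma\in\{-1,1\}^M$,
are bounded by $1/2$ in absolute value. Put
$\lambda=\int(|\sum_i\fee_i|-|\theta_0|)_+d\mu$. Then, for every
classifier $\hat f_n$,
\begin{align*}
\max_\sigma\big[\EE_\sigma R(\hat f_n)-R^*\big]&\ge\lambda e^{-t}/8,\\
\max_\sigma\PP_\sigma\big(R(\hat f_n)-R^*\ge\lambda/44\big)&\ge1/22&&\text{if }t=1,\\
\max_\sigma\PP_\sigma\big(R(\hat f_n)-R^*\ge\lambda/2\big)&\ge e^{-t}/4&&\text{if }M=1 .
\end{align*}
\end{lemma}

\begin{proof}
Assume that $\lambda>0$, and let
$\lambda_i=\int(|\fee_i|-|\theta_0|)_+d\mu$, so that
$\sum_i\lambda_i=\lambda$. The part of the excess risk of $\hat f_n$
that comes from the support of $\fee_i$ depends on $\sigma$ only
through $\sigma_i$. Its two possible values add up to at least
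$\lambda_i$. Let $\hat\sigma_i$ be the sign that gives the smaller
value. Then, under $\theta_\sigma$,
$$
R(\hat f_n)-R^*\ge\lambda W/2,\qquad
W\triangleq\lambda^{-1}\sum_i\lambda_iI_{\{\hat\sigma_i\ne\sigma_i\}}\in[0,1].
$$
Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $i$.
Bounding the Kullback--Leibler divergence for one observation by the
$\chi^2$-divergence, we get
$$
\mathcal K(\PP_\sigma,\PP_{\sigma'})\le
n\int\frac{(\theta_\sigma-\theta_{\sigma'})^2}{1-\theta_{\sigma'}^2}\,d\mu
\le\frac{16}3n\|\fee_i\|^2\le t .
$$
By Lemma 2.6 in \cite{T09}, the two error probabilities of any test
between these measures add up to at least $e^{-t}/2$. So $W$ has mean
at least $e^{-t}/4$ when $\sigma$ is uniform. This gives the first
bound. For $t=1$ the mean exceeds $1/11$, so that $W\ge1/22$ with
probability at least $1/22$. For $M=1$ we have $W\in\{0,1\}$.
\end{proof}

\subsection{Lower bound for an arbitrary marginal distribution}

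\begin{theorem}\label{th:lower}
Let $0<\alpha\le1$. There is $c>0$, depending only on $d,\beta,L$, such
that for every probability measure $\mu$ on $\X$ and all $n\ge1$,
$t\ge1$, inequalities \eqref{main2}, \eqref{main3} and the lower bound
in \eqref{main4} hold with $b_-=c\,C_M$.
\end{theorem}

\begin{proof}
Let $\gamma=\sqrt{t/n}$, and let $\theta$ satisfy
$\|\theta\|_\beta\le1$ and \eqref{margin} with $b=b_-$. We choose a
function $F=\sum_{i=1}^Mg_i$, where the $g_i\in CG_\gamma$ have
disjoint supports, in one of two ways.

(i) For \eqref{main2}, take $M=1$ and $F\in G_\gamma$ with
$\int(|F|-|\theta|)_+d\mu\ge\omega_\theta(\gamma)/2$.

(ii) For \eqref{main3} and \eqref{main4}, use
Proposition~\ref{prop:pieces}. It gives
$$
\Lambda_\theta(\gamma)\le\sum_{l=1}^N\int(C|F_l|-|\theta|)_+d\mu .
$$
So one of the functions $F=CF_l$ satisfies
$\int(|F|-|\theta|)_+d\mu\ge\Lambda_\theta(\gamma)/N$.

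We may assume that this integral is positive. Take $s$ and $\zeta$ from
Proposition~\ref{prop:repair}, and define
$$
\theta_\sigma=\kappa\Big(\theta+\zeta+s\sum_{i=1}^M\sigma_ig_i\Big),\qquad\sigma\in\{-1,1\}^M .
$$
If the constant $\kappa=\kappa(d,\beta,L)\in(0,1)$ is small enough,
then $\|\theta_\sigma\|_\beta\le\min(L,1/2)$ and
$6n\|\kappa sg_i\|^2\le t$. At each point, $\theta_\sigma$ coincides
with one of the two functions $\kappa(\theta+\zeta\pm sF)$. Therefore
$$
\mu(|\theta_\sigma|\le u)\le4\cdot10^4b_-(u/\kappa)^\alpha\le C_Mu^\alpha,
$$
provided that $b_-\le\kappa C_M/(4\cdot10^4)$. Thus all the
$\theta_\sigma$ belong to $\M$. Lemma~\ref{lem:assouad} applies with
$\lambda\ge c\,\omega_\theta(\gamma)$ in case (i), and with
$\lambda\ge c\,\Lambda_\theta(\gamma)$ in case (ii). It remains to
choose $\theta$, and for \eqref{main4} also $t$, so as to attain half
of the corresponding supremum.
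\end{proof}

Two variants of this argument hold for all $\alpha$.

\begin{remark}
Theorem~\ref{th:upper} is also optimal locally. Let
$\|\theta\|_\beta\le\min(L/2,1/4)$ and $\gamma=\sqrt{t/n}$. Apply
Lemma~\ref{lem:assouad} with $\theta_0=\theta$ and with small multiples
of one element of $G_\gamma$, or of the summands in
Proposition~\ref{prop:pieces}. This gives the lower bounds of the lemma
over the neighborhood
$\{\theta'\in\Sigma_L:|\theta'-\theta|\le e_\gamma\}$, with
$\lambda\ge c\,\omega_{C\theta}(\gamma)$ and
$\lambda\ge c\,\Lambda_{C\theta}(\gamma)$, respectively.
\end{remark}

\begin{remark}
Let $\alpha>1$ and $\tau>0$. Suppose that \eqref{margin} is required
only for $u\ge\tau$, both in the definition of $\M$ and in that of the
moduli. Corollary~\ref{cor:upper} is unchanged. Inequalities
\eqref{main2} and \eqref{main3} also hold, with $c$ depending on
$\alpha$, provided that the modulus involved, taken with $b=C_M$, is at
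most $C_M\tau^{1+\alpha}$.

To see this, take $s=1$ and $\zeta=0$ in the proof above. If $b_-/C_M$
is small, the assumption, applied to a small multiple of $\theta$,
gives $\int(4|F|-|\theta|)_+d\mu\le CC_M\tau^{1+\alpha}$. (In case (ii)
we use that $|F|\le Ce_\gamma$.) On the last set in \eqref{incl} we
have $4|F|-|\theta|>2u$. So, for $u\ge\tau$,
$$
\mu(|\theta_\sigma|\le u)\le2b_-(2u/\kappa)^\alpha+C\kappa\,C_M\tau^{1+\alpha}/u .
$$
This is at most $C_Mu^\alpha$ if $\kappa$, and then $b_-/C_M$, are
small enough.
\end{remark}

\section{Application to particular marginal distributions}

In this section, the constants in $\asymp$ and $\lesssim$ may depend on
all fixed parameters, and $0<\gamma\le1$. Corollary~\ref{cor:upper} and
Theorem~\ref{th:lower}, applied with $t\asymp n\lambda^{2/q}$, give the
following statement. Note that $q\ge p$, since $\omega\le\Lambda$.

\begin{corollary}\label{cor:power}
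Let $\alpha\le1$. Suppose that $\Lambda(\gamma,b)\asymp\gamma^p$ and
$\omega(\gamma,b)\asymp\gamma^q$ for $b=b_\pm$, where $p,q>0$. Then
there are $D_1,D_2,\lambda_0>0$ such that
\begin{align*}
AC_n(\M,\lambda)&\ge1/22,&&0<\lambda\le D_1n^{-p/2},\\
-\log AC_n(\M,\lambda)&\asymp n\lambda^{2/q},&&D_2n^{-p/2}\le\lambda\le\lambda_0 .
\end{align*}
\end{corollary}

\subsection{The worst case}

Condition \eqref{margin} implies that
$\int_S|\theta|d\mu\ge c\mu(S)^{1+1/\alpha}$ for every Borel set $S$.
Since $\int_S|g|d\mu\le\gamma\sqrt{\mu(S)}$ for $g\in G_\gamma$, we get,
uniformly in $\mu$,
\begin{equation}\label{worst}
\omega(\gamma,b)\lesssim\gamma^{\frac{2(1+\alpha)}{2+\alpha}} .
\end{equation}
To bound $\Lambda$, split $\X$ into cubes $Q$ of side $\delta$. On $Q$,
each $g\in G_\gamma$ is within $C\delta^\beta$ of a polynomial.
Expanding it in a basis that is orthonormal for $\mu$ restricted to
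$S\cap Q$, we find that
$\int_{S\cap Q}e_\gamma^2d\mu\lesssim\gamma^2+\delta^{2\beta}\mu(S\cap Q)$.
Hence
$$
\int_Se_\gamma\,d\mu\lesssim\gamma\delta^{-d/2}\sqrt{\mu(S)}+\delta^\beta\mu(S).
$$
The choice $\delta^{\beta(2+\alpha)+d}\asymp\gamma^2$ gives
$\Lambda(\gamma,b)\lesssim\gamma^{2(1+\alpha)/(2+\alpha+d/\beta)}$. Thus
Corollary~\ref{cor:upper} contains the upper bound of \cite{KTTPK} on
$AC_n(\M,\lambda)$, for every $\alpha>0$.

\subsection{Lebesgue measure}\label{sec:leb}

Let $\mu$ be the Lebesgue measure, let $\alpha\beta\le d$, and let $b$
be large. It is classical that
$e_\gamma\asymp\gamma^{2\beta/(2\beta+d)}$ uniformly on $\X$. By
\eqref{margin}, $\Lambda(\gamma,b)\le b\|e_\gamma\|_\infty^{1+\alpha}$.
For the lower bounds, let $0<h\le1$ and $\rho=h^{\alpha/d}$, and take$$
\theta(x)=c\big(h+(|x|-\rho)_+^\beta\big),\qquad g=3ch\chi_{0,\rho}.
$$
For small $c$, both functions lie in the unit H\"older ball, since
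$\rho\ge h^{1/\beta}$. Moreover, $\theta$ satisfies \eqref{margin},
$\|g\|^2\asymp h^{2+\alpha}$ and
$\int(g-\theta)_+d\mu\asymp h^{1+\alpha}$. So \eqref{worst} is sharp.
The same $\theta$ with $h=\min_xe_\gamma(x)$ shows that
$\Lambda(\gamma,b)\asymp\gamma^{2\beta(1+\alpha)/(2\beta+d)}$.

For $\alpha\le1$ and large $C_M$, the exponent
$n\lambda^{(2+\alpha)/(1+\alpha)}$ of \cite{KTTPK} is therefore exact.
It remains valid below the critical level of \cite{KTTPK}, down to the
rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ of \cite{AT}.

\subsection{An exponent that depends on the smoothness}

Let $d=1$, $\beta>1$ and $\alpha\le1$. Suppose that
$\mu(B(x,\delta))\asymp\delta^\alpha$ for all $x$ in the support of
$\mu$ and all $\delta\le1$. Examples are the Lebesgue measure
($\alpha=1$) and the Cantor measure ($\alpha=\log2/\log3$).

For such $x$ and for $p\in\mathcal P$ we have
$|p(x)|^2\lesssim\delta^{-\alpha}\int_{B(x,\delta)}p^2d\mu$. Indeed,
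for small $c$, the points of $B(x,\delta)$ at distance at least
$c\delta$ from the complex roots of $p$ carry half of the mass of this
ball, and $|p(x)|\lesssim|p(y)|$ at each such point $y$. Taylor's
formula now gives
$$
e_\gamma(x)\lesssim\inf_{\delta\le1}\,(\delta^\beta+\gamma\delta^{-\alpha/2})
\asymp h,\qquad h\triangleq\gamma^{2\beta/(2\beta+\alpha)},
$$
and so $\Lambda(\gamma,b)\lesssim h^{1+\alpha}$. Conversely, fix $x_0$
in the support, and take $\theta(x)=x-x_0$ and
$g=ch\chi_{x_0,h^{1/\beta}}\in G_\gamma$. For large $b$, this gives
$h^{1+\alpha}\lesssim\omega(\gamma,b)$. By Corollary~\ref{cor:power},
for large $C_M$,
$$
-\frac{\log AC_n(\M,\lambda)}n\asymp\lambda^{\frac{2+\alpha/\beta}{1+\alpha}},
\qquad D_2\,n^{-\frac{1+\alpha}{2+\alpha/\beta}}\le\lambda\le\lambda_0 .
$$
The exponent does not depend on the smoothness in the worst case
\cite{KTTPK}, nor in regression \cite{DKPT,Tem}. For an individual
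marginal in classification it can.

\subsection{Margin exponents larger than one}\label{sec:large}

Finally, we show that Theorem~\ref{th:lower} does not extend to any
$\alpha>1$. Take $\beta=1$, $d\ge\alpha$, and the Lebesgue measure. The
computation of the moduli in Section~\ref{sec:leb} did not use the
condition $\alpha\le1$. So both moduli are of the order of powers of
$\gamma$ when $C_M$ is large.

On the other hand, let $\theta\in\M$ and
$\theta_u=\max(-1,\min(1,\theta/u))$. Then
$\int|\nabla\theta_u|dx\le LC_Mu^{\alpha-1}$, which tends to $0$ as
$u\to0$. By the Poincar\'e inequality, the sign of $\theta$ is constant
almost everywhere, and \eqref{margin} gives $|\int\theta\,dx|\ge c$. By
Hoeffding's inequality, the rule that always predicts the majority
label has zero excess risk with probability at least $1-e^{-cn}$. Thus
$AC_n(\M,\lambda)\le e^{-cn}$ for every $\lambda>0$, and \eqref{main2}
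and \eqref{main3} fail.

\end{document}
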